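# ALMOST SURE WEAK ERGODIC THEOREMS FOR STOCHASTIC FEASIBILITY PROBLEMS WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski proved convergence theorems for a generic measurable family of nonexpansive mappings. We consider an arbitrary bounded measurable family, consistent or not, and the method which applies one randomly chosen mapping at each step and then adds independent noise. The noise may be arbitrarily small, but its support must contain a ball and it must keep the iterates in the domain. We prove that, almost surely, all orbits approach a single stationary random orbit, in norm and uniformly in the initial point. The Banach space $X$ is separable, and $L^2([0,1];X)$ is assumed to have the fixed point property. This assumption is classical for reflexive spaces with normal structure and, by a recent preprint, holds for all reflexive spaces. An example in $L^1$ shows that it cannot be omitted. The proof rests on a variational principle in which the only perturbations are translations. We also consider independent, identically distributed nonexpansive self-mappings of a closed convex subset of any separable Banach space, and show that if all orbits have the same limit distribution, then they merge almost surely.

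**Keywords.** Fixed point property; Nonexpansive mapping; Stochastic feasibility problem; Synchronization by noise; Weak ergodic theorem.

## 1. Introduction and background

Throughout, $(X,\|\cdot\|)$ is a nonzero real separable Banach space, $B_r$ is its closed ball of radius $r$ about the origin, $K\subset X$ is nonempty, closed and convex, and $(\Omega,\mathscr A,\mu)$ is a probability space. Let $\mathscr N$ be the set of all nonexpansive mappings $A:K\to K$, with the topology of pointwise convergence. This is a Polish space, its Borel $\sigma$-algebra is generated by the evaluations, and $(A,x)\mapsto Ax$ is continuous. For $v\in X$, the *translate* $A+v$ is the mapping $x\mapsto Ax+v$.

A *measurable family* is a measurable mapping $T:\Omega\to\mathscr N$. It is *bounded* if all the sets $T(\omega)K$ lie in one ball. In this case its mean $\widetilde Tx=\int_\Omega T(\omega)x\,d\mu(\omega)$ belongs to $\mathscr N$. The stochastic feasibility problem, introduced for projections by Butnariu and Flåm [1], asks for a point fixed by almost every $T(\omega)$. It is *consistent* if such a point exists.

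The usual methods either iterate $\widetilde T$ or apply one mapping $T(\omega)$ at a time. They may fail to converge in norm, even for two projections in Hilbert space with a common fixed point [2]. The generic approach, which goes back to De Blasi and Myjak [3], shows that failure is exceptional in the sense of Baire category. It was developed for infinite products in [4], for measurable families by Gabour, Reich and Zaslavski [5], and for unbounded $K$ by Barshad, Reich and Zaslavski [6]. One of its typical conclusions is the *weak ergodic theorem*: the products forget their initial point, uniformly on $K$.

In these papers density comes from mixing each mapping with a constant mapping or a retraction, which introduces contraction. We ask whether the same behavior can be obtained for a given family by translations alone, and whether random translations will do. A translation changes none of the distances $\|Ax-Ay\|$, so it makes no individual mapping more contractive.

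A *noise* is a sequence $\{\xi_n\}_{n\in\mathbb Z}$ of independent, identically distributed (i.i.d.) random vectors in $X$. We denote the support of their law by $\Xi$. The noise is *nondegenerate* if $B_r\subset\Xi$ for some $r>0$. A Gaussian law with full support qualifies, as does its conditioning on an arbitrarily small ball $B_r$, or a discrete law whose atoms are dense in $B_r$.

The noise is *admissible* for $T$ if $T(\omega)K+\Xi\subset K$ for all $\omega$. This is automatic when $K=X$. In Hilbert space one can always pass to $K=X$ by composing with the metric projection onto $K$.

A *control* is a stationary ergodic sequence $\{\omega_n\}_{n\in\mathbb Z}$ of random elements of $\Omega$ with law $\mu$, independent of the noise. Examples are i.i.d. sampling and the cyclic order with a uniformly distributed starting index. We study the method
$$x_n=S_nx_{n-1},\qquad S_n:=T(\omega_n)+\xi_n. \tag{1.1}$$

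In the theory of random dynamical systems, the merging of orbits is called *synchronization*. The standard sufficient conditions involve contraction on average [7], local asymptotic stability [8, 9, 10], or order preservation [11]. For nonexpansive systems, Hermer, Luke and Sturm [12] proved convergence in distribution for averaged mappings of Euclidean space, provided an invariant measure exists. See [13] for invariant measures of equicontinuous chains without local compactness. Our first theorem requires no local stability, order, averagedness or norm compactness, and the existence of an invariant measure is part of its conclusion.

We need some more terminology. For a stationary sequence $\{S_n\}_{n\in\mathbb Z}$ of random elements of $\mathscr N$, put
$$S_{m,n}:=S_n\cdots S_{m+1}\quad(m<n),\qquad S_{n,n}:=I.$$
A *stationary orbit* is a sequence $Z_n=f(S_n,S_{n-1},\dots)$, with $f$ Borel and $K$-valued, such that $Z_n=S_nZ_{n-1}$ almost surely.

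Write $A\pi$ for the image of a measure $\pi$ under $A$. If the $S_n$ are i.i.d., a Borel probability measure $\pi$ on $K$ is *invariant* if $\mathbb E(S_1\pi)=\pi$, and a function $h$ on $K$ is *harmonic* if $\mathbb Eh(S_1x)=h(x)$ for all $x\in K$. Convergence in distribution always refers to the norm topology of $K$. It is metrized by
$$\beta(\pi,\pi'):=\sup\Big\{\Big|\int f\,d\pi-\int f\,d\pi'\Big| : f:K\to[0,1]\text{ is nonexpansive}\Big\};$$
see [14]. Note that $\beta(A\pi,A\pi')\le\beta(\pi,\pi')$ for $A\in\mathscr N$.

A Banach space has the *fixed point property* (FPP) if every nonexpansive self-mapping of each of its nonempty, bounded, closed and convex subsets has a fixed point. Some of our results use one of the following conditions.

**(P)** The space $L^2([0,1];X)$ has the FPP.

**(SP)** Every ultrapower of $L^2([0,1];X)$ has the FPP.

Condition (P) holds if $X$ is reflexive and has normal structure, by the theorems of Smith and Turett [15] and Kirk [16]. This covers finite-dimensional, uniformly convex and uniformly smooth spaces. Condition (SP) holds if $X$ is uniformly convex, by [16] and [17]. The recent preprint [18] proves that every real reflexive Banach space has the FPP. Hence (P) holds for every reflexive $X$, and (SP) for every superreflexive $X$. This is the only use we make of [18].

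Finally, a set $H\subset X$ is *porous* if for each $v\in H$ there is $\alpha>0$ such that, for all sufficiently small $s>0$, the ball $v+B_s$ contains a ball of radius $\alpha s$ disjoint from $H$. A countable union of porous sets is *$\sigma$-porous*. Such a set is of the first category.

## 2. Statements of the main results

Our principal result is the following theorem. All proofs are given in Section 4.

**Theorem 2.1.** *Let $X$ satisfy (P) and let $T$ be a bounded measurable family. For every nondegenerate admissible noise and every control, the method (1.1) has a stationary orbit $\{Z_n\}$ with the following properties.*

*(1) Almost surely,*
$$\sup_{x\in K}\|S_{m,n}x-Z_n\|\to0,$$
*both as $n\to\infty$ for each $m$, and as $m\to-\infty$ for each $n$.*

*(2) For each $\varepsilon>0$ there are $\delta>0$ and $N$ such that, if $K$-valued random variables $y_0,y_1,\dots$ satisfy $\|y_n-S_ny_{n-1}\|\le\delta$ for all $n\ge1$, then*
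$$\mathbb P(\|y_n-Z_n\|\ge\varepsilon)\le\varepsilon\quad\text{for all } n\ge N.$$

*(3) If the control is i.i.d., then the law $\pi$ of $Z_0$ is the unique invariant measure, and the law of $S_{0,n}x$ converges to $\pi$ in the metric $\beta$, uniformly in $x\in K$. For each fixed $\varepsilon>0$, the probability that $\sup_{x\in K}\|S_{0,n}x-Z_n\|\ge\varepsilon$ decays at least exponentially in $n$.*

The limit is a random orbit, and not an exact solution of the feasibility problem. Remark 4.1 estimates its accuracy for projections.

The next two theorems concern deterministic mappings. They apply, in particular, to the means $\widetilde T$ and $\widetilde T_n$ considered in [6], whenever there is room in $K$ to translate them.

**Theorem 2.2.** *Let $X$ have the FPP, let $A\in\mathscr N$ have bounded range, and let $AK+B_r\subset K$ for some $r>0$. There is a $\sigma$-porous set $H\subset X$ such that, for each $v\in B_r\setminus H$, the mapping $A+v$ has a unique fixed point $x_v$, and:*

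*(1) for each $\varepsilon>0$ there is $\delta>0$ such that $x\in K$ and $\|x-Ax-v\|\le\delta$ imply $\|x-x_v\|<\varepsilon$;*

*(2) for each $\lambda\in(0,1)$, the powers of $(1-\lambda)I+\lambda(A+v)$ converge to $x_v$, uniformly on bounded subsets of $K$.*

This is a fixed point counterpart of Stegall's variational principle [19]. In Hilbert space, the category version of assertion (1) follows from Kenderov's theorem [20] on monotone operators, applied to $(I-A)^{-1}$. In finite-dimensional normed spaces, generic uniqueness under translations is due to Hochart [21].

Averaging is needed in (2), since a small translate of a rotation is again a rotation. It becomes unnecessary when the translations may vary with time.

**Theorem 2.3.** *Let $X$ satisfy (SP), and let $C$ be a nonempty, bounded, closed and convex set with $C+B_r\subset K$ for some $r>0$.*

*(1) For each $\varepsilon>0$ there is $N$ such that, for any nonexpansive mappings $A_1,\dots,A_N:K\to C$, there are $u_1,\dots,u_N\in B_r$ with*
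$$\operatorname{diam}\big((A_N+u_N)\cdots(A_1+u_1)K\big)<\varepsilon.$$

*(2) For every sequence of nonexpansive mappings $A_n:K\to C$, the set of all $\{v_n\}\in B_r^{\mathbb N}$ for which*
$$\operatorname{diam}\big((A_n+v_n)\cdots(A_1+v_1)K\big)\to0 \tag{2.1}$$
*is a countable intersection of sets that are open in the product topology and dense in the uniform topology.*

*(3) If, in addition, $\dim X<\infty$, then for every such sequence $\{A_n\}$ and every nondegenerate noise with $C+\Xi\subset K$, relation (2.1) holds almost surely for $v_n=\xi_n$.*

Assertion (2) is a version of [6, Theorem 2.3] in which the sequence of mappings is fixed and only its translations are generic.

The following two theorems need neither a geometric assumption on $X$ nor boundedness. In return, they assume that an invariant measure exists, and the convergence is pointwise.

**Theorem 2.4.** *For an i.i.d. sequence $\{S_n\}_{n\in\mathbb Z}$ in $\mathscr N$, the following are equivalent.*

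*(a) An invariant measure exists, and every bounded Lipschitz harmonic function is constant.*

*(b) There is a probability measure $\pi$ such that $S_{0,n}x$ converges in distribution to $\pi$ for every $x\in K$.*

*(c) There is a stationary orbit $\{Z_n\}$ such that, almost surely, $\|S_{0,n}x-Z_n\|\to0$ for all $x\in K$.*

The implication (b)$\Rightarrow$(c) is a nonexpansive analogue of the theorem of Flandoli, Gess and Scheutzow [11] on order-preserving systems. Random rotations of a circle show that the convexity of $K$ cannot be omitted.

**Theorem 2.5.** *Let $T$ be a measurable family, let the control be i.i.d., and let the noise be nondegenerate and admissible. If the method (1.1) has an invariant measure, then assertions (a)–(c) of Theorem 2.4 hold.*

Our last theorem shows that Theorems 2.1–2.3 fail in some Banach spaces, and that reflexivity does not suffice in Theorem 2.3. The first example is a relative of Alspach's mapping [22].

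**Theorem 2.6.** *(1) On a separable $L^1$ space there are a nonexpansive self-mapping $A$ with relatively weakly compact range and two points whose orbits remain at distance $2$ under every sequence of translates of $A$. No translate of $A$ has exactly one fixed point, and $S_n=A+\xi_n$ has no invariant measure for any nondegenerate noise.*

*(2) There are a separable reflexive space $X$, nonexpansive mappings $A_n:X\to B_2$, and two points whose orbits under $\{A_n+u_n\}$ remain at distance $1$ for every sequence $\{u_n\}\subset X$.*

## 3. Auxiliary results

### 3.1. Auxiliary results for Theorems 2.1, 2.2 and 2.3

In the next two lemmata, $Y$ is a Banach space, not necessarily separable. The sets $D,V\subset Y$ are nonempty, closed and convex, $D$ is bounded, and $A:D+V\to D$ is nonexpansive. For $v\in V$ and $\delta\ge0$, put
$$F(v,\delta):=\{y\in D:\|y-A(y+v)\|\le\delta\}.$$
The first lemma adapts Minty's device from monotone operator theory.

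**Lemma 3.1.** *Let $v,w\in V$, $y\in F(v,\delta)$, $z\in F(w,0)$, $p\in Y$ and $t\in(0,1]$. If $\|w-v-t(y-p)\|\le\delta$, then*
$$\|y-p\|\le2\|z-p\|+2\delta/t.$$

*Proof.* Since $z-y+t(y-p)=(1-t)(z-y)+t(z-p)$, we have
$$
\begin{aligned}
\|z-y\|&\le\|A(z+w)-A(y+v)\|+\delta\le\|z-y+t(y-p)\|+2\delta\\
&\le(1-t)\|z-y\|+t\|z-p\|+2\delta.
\end{aligned}
$$
Thus $\|z-y\|\le\|z-p\|+2\delta/t$, and the triangle inequality gives the result. □

**Lemma 3.2.** *Suppose that $Y$ has the FPP and that $\rho(D-D)\subset V$ for some $\rho>0$. Then for each $\varepsilon>0$ there are $v\in V$ and $\delta>0$ with $\operatorname{diam}F(v,\delta)<\varepsilon$.*

*Proof.* Assume first that $D$ has a dense sequence $\{p_i\}$. Let $V_i$ be the set of all $w\in V$ for which $F(w,0)$ contains a point within distance $\varepsilon/8$ of $p_i$. By the FPP, these sets cover $V$. By Baire's theorem, the closure of some $V_i$ contains a nonempty relatively open set $W\subset V$.

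Fix $v_0\in W$. Since $V$ is convex and $D$ is bounded, there is $s\in(0,1)$ with $s\rho\le1$ and
$$(1-s)v_0+s\rho(D-D)\subset W.$$
Set $v=(1-s)v_0\in W$, $t=s\rho$ and $\delta=t\varepsilon/16$. If $y\in F(v,\delta)$, then $v+t(y-p_i)\in W$, so some $w\in V_i$ lies within $\delta$ of this point. Lemma 3.1 gives $\|y-p_i\|\le3\varepsilon/8$. Hence $\operatorname{diam}F(v,\delta)\le3\varepsilon/4$.

In the general case, suppose that $\operatorname{diam}F(v,\delta)\ge\varepsilon$ for all $v\in V$ and $\delta>0$. Let $Y_1$ be the span of a point of $D$, and note that $0\in V$. Given a separable closed subspace $Y_n$, choose a countable dense subset $Q_n$ of $V\cap Y_n$. Then choose a separable closed subspace $Y_{n+1}\supset Y_n$ which contains $A\big((D\cap Y_n)+(V\cap Y_n)\big)$ and, for each $v\in Q_n$ and $k\ge1$, two points of $F(v,1/k)$ at distance greater than $\varepsilon/2$.

Let $D'$ and $V'$ be the closures of $\bigcup_n(D\cap Y_n)$ and $\bigcup_n(V\cap Y_n)$. These sets are separable, closed and convex, and they satisfy $\rho(D'-D')\subset V'$ and $A(D'+V')\subset D'$. The set $\bigcup_nQ_n$ is dense in $V'$, and $F(v',\delta/2)\subset F(v,\delta)$ whenever $\|v-v'\|\le\delta/2$. Therefore $\operatorname{diam}(F(v,\delta)\cap D')>\varepsilon/2$ for all $v\in V'$ and $\delta>0$. This contradicts the separable case. □

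If the mappings $A_k\in\mathscr N$ have bounded ranges and $A_k+u_k\in\mathscr N$, write
$$\Delta(A_1,\dots,A_n;u):=\operatorname{diam}\big((A_n+u_n)\cdots(A_1+u_1)K\big).$$
Changing $u$ to $u'$ moves the image of each point by at most $\sum_k\|u_k-u_k'\|$. Hence
$$|\Delta(A_1,\dots,A_n;u)-\Delta(A_1,\dots,A_n;u')|\le2\sum_{k=1}^n\|u_k-u'_k\|. \tag{3.1}$$

We now apply Lemma 3.2 in a space of stationary sequences. There, long pieces of arbitrary orbits can be assembled into approximate fixed points, so the closeness of approximate fixed points forces orbits to approach one another.

**Lemma 3.3.** *Under the assumptions of Theorem 2.1, let $B_r\subset\Xi$, $r>0$, and put $T_n=T(\omega_n)$. For each $\varepsilon>0$ there are $N$ and a nonrandom $u\in B_r^N$ such that*
$$\mathbb P\big(\Delta(T_1,\dots,T_N;u)<\varepsilon\big)>0.$$

*Proof.* Let $C$ be the closed convex hull of $\bigcup_\omega T(\omega)K$, and let $d=\operatorname{diam}C$. Since $K$ is closed and convex, $C+\Xi\subset K$. Let $\mathscr N_C$ be the closed subset of $\mathscr N$ consisting of the mappings with range in $C$.

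We may take as our probability space the Polish space $\Sigma=(\mathscr N_C\times\Xi)^{\mathbb Z}$ with the law of $\{(T_n,\xi_n)\}$. The shift $\theta$ is invertible and measure preserving, and $T_n=T_0\circ\theta^n$. It is aperiodic because the $\xi_n$ are i.i.d. and not constant.

Every Borel probability measure on a Polish space is an image of Lebesgue measure on $[0,1]$. Thus $Y=L^2(\Sigma;X)$ embeds linearly and isometrically in $L^2([0,1];X)$ and has the FPP. Let $D$ and $V$ consist of the elements of $Y$ with values almost surely in $C$ and in $B_r$, respectively. These sets are bounded, closed and convex, and $\rho(D-D)\subset V$ for $\rho=r/(1+d)$. The formula
$$(Ax)(\sigma):=T_0(\sigma)\big(x(\theta^{-1}\sigma)\big)$$
defines a nonexpansive mapping $A:D+V\to D$. By Lemma 3.2, there are $v\in V$ and $\delta>0$ with
$$\operatorname{diam}F(v,\delta)<\varepsilon/4. \tag{3.2}$$

Choose a Borel representative of $v$ with values in $B_r$, and put
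$$v_k=v\circ\theta^k,\qquad R_0=I,\qquad R_k=(T_k+v_k)\cdots(T_1+v_1).$$
Fix $N\ge2$ with $d\sqrt{2/N}\le\delta$. We claim that
$$\mathbb P(\operatorname{diam}R_NK<\varepsilon)>0. \tag{3.3}$$

Suppose not. Taking the first suitable pair from a countable dense subset of $K\times K$, we obtain measurable $a,b:\Sigma\to K$ with $\|R_Na-R_Nb\|>\varepsilon/2$ almost surely. By nonexpansiveness, $\|R_ka-R_kb\|>\varepsilon/2$ for all $k\le N$.

Since $\theta$ is aperiodic, Rokhlin's lemma [23] provides a Borel set $E$ such that $\theta E,\dots,\theta^NE$ are disjoint and their union has measure at least $1-1/N$. For $\sigma\in E$ and $1\le k\le N$, define
$$x(\theta^k\sigma):=R_k(\sigma)a(\sigma)-v_k(\sigma)=T_k(\sigma)R_{k-1}(\sigma)a(\sigma)\in C.$$
Define $y$ in the same way with $b$ in place of $a$. Outside the union, let $x$ and $y$ equal some chosen point of $C$. Then $x,y\in D$.

For $\sigma\in E$ and $2\le k\le N$,
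$$A(x+v)(\theta^k\sigma)=T_k(\sigma)R_{k-1}(\sigma)a(\sigma)=x(\theta^k\sigma).$$
Thus $x$ and $A(x+v)$ differ only on a set of measure at most $2/N$, and there by at most $d$. Hence $x\in F(v,\delta)$, and likewise $y\in F(v,\delta)$. However,
$$\|x-y\|_Y\ge\frac\varepsilon2\sqrt{1-1/N}>\frac\varepsilon4.$$
This contradicts (3.2) and proves (3.3).

By (3.1), the event in (3.3) is contained in the union of the events $\{\Delta(T_1,\dots,T_N;u)<\varepsilon\}$, where $u$ runs over a countable dense subset of $B_r^N$. One of these events has positive probability. □

### 3.2. Auxiliary results for Theorems 2.4 and 2.5

The random measures in the next lemma go back to Furstenberg [24] and Le Jan [8]. We include their construction because $K$ need not be locally compact.

**Lemma 3.4.** *Let $\{S_n\}_{n\in\mathbb Z}$ be i.i.d. in $\mathscr N$, and let $\pi$ be an invariant measure. Almost surely, the limits $\pi_n=\lim_{m\to-\infty}S_{m,n}\pi$ exist in the metric $\beta$, they satisfy $\pi_n=S_n\pi_{n-1}$, and*
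$$\lim_{n\to\infty}\beta(S_{k,n}\pi,\pi_n)=0\quad\text{for each } k. \tag{3.4}$$

*Proof.* For each bounded Borel function $f$, invariance shows that $\int f\,d(S_{-m,0}\pi)$, $m\ge0$, is a martingale. Choose compact sets $L_j\subset K$ with $\pi(K\setminus L_j)\le4^{-j}$. Doob's inequality gives
$$\mathbb P\Big(\sup_{m\ge0}(S_{-m,0}\pi)(K\setminus L_j)>2^{-j}\Big)\le2^{-j}.$$
By the Borel–Cantelli lemma, the sequence $\{S_{-m,0}\pi\}$ is almost surely tight. Apply the martingale convergence theorem to a countable family of bounded continuous functions which separates measures. It follows that the sequence almost surely has only one cluster point, and so converges.

By stationarity, all the limits $\pi_n$ exist. By continuity, $\pi_n=S_n\pi_{n-1}$. The quantity in (3.4) is nonincreasing in $n$ and has the same law as $\beta(S_{k-n,0}\pi,\pi_0)$. It therefore tends to zero almost surely. □

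The convexity of $K$ enters through the following lemma. Its last step is the classical construction of a nondiametral point of a compact set [25].

**Lemma 3.5.** *Let $\lambda$ be a Borel probability measure on $K$ with support $E$. Suppose that $\lambda(x+B_a)\ge\lambda(z+B_a)$ for all $x\in E$, all $z\in K$ and all rational $a>0$. Then $E$ is a singleton.*

*Proof.* For each rational $a>0$, all balls of radius $a$ centered in $E$ have the same positive measure. Only finitely many of them can be pairwise disjoint, so $E$ is totally bounded.

Suppose that $d=\operatorname{diam}E>0$. Let $y_1,\dots,y_k\in E$ be a $d/2$-net for $E$, and let $z=k^{-1}\sum_iy_i\in K$. Then $\|z-y\|\le d-d/(2k)$ for every $y\in E$. Choose a rational $a$ with $d-d/(2k)<a<d$. We have $\lambda(z+B_a)=1$, and hence $\lambda(x+B_a)=1$ for every $x\in E$. Thus $E\subset x+B_a$ for every $x\in E$. This gives $d\le a$, a contradiction. □

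## 4. Proof of the main results

**Proof of Theorem 2.1.** For $m<n$, let $d_{m,n}=\operatorname{diam}S_{m,n}K$. Since the $S_k$ are nonexpansive self-mappings of $K$,
$$d_{m',n'}\le d_{m,n}\quad\text{whenever } m'\le m<n\le n'. \tag{4.1}$$

Given $\varepsilon>0$, apply Lemma 3.3 with $\varepsilon/2$ to obtain $N$ and $u$. The events
$$\{\Delta(T_1,\dots,T_N;u)<\varepsilon/2\}\quad\text{and}\quad\{\|\xi_k-u_k\|<\varepsilon/(4N),\ k=1,\dots,N\}$$
are independent and have positive probability. By (3.1),
$$p:=\mathbb P(d_{0,N}<\varepsilon)>0.$$

The sequence $\{(T_n,\xi_n)\}$ is ergodic, because the product of an ergodic system and a Bernoulli shift is ergodic [23]. Therefore, almost surely, $d_{m,m+N}<\varepsilon$ for infinitely many positive and infinitely many negative $m$. Let $\varepsilon$ run through a null sequence and use (4.1). We find that, almost surely, $d_{m,n}\to0$ as $n\to\infty$ for each $m$, and as $m\to-\infty$ for each $n$.

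For fixed $n$, the closures of the sets $S_{m,n}K$ decrease as $m\to-\infty$, so their intersection is a single point $Z_n$. Since $Z_n=\lim_{m\to-\infty}S_{m,n}x$ for any $x\in K$, the sequence $\{Z_n\}$ is a stationary orbit. Moreover,
$$\sup_{x\in K}\|S_{m,n}x-Z_n\|\le d_{m,n}. \tag{4.2}$$
This proves (1).

If the control is i.i.d., then the variables $d_{jN,(j+1)N}$ are independent, and (4.1) gives
$$\mathbb P(d_{0,n}\ge\varepsilon)\le(1-p)^{\lfloor n/N\rfloor}.$$
The law $\pi$ of $Z_0$ is invariant because $Z_0$ is independent of $S_1$. By (4.2), the $\beta$-distance between $\pi$ and the law of $S_{0,n}x$ is at most $\mathbb E\min\{1,d_{0,n}\}$, which tends to zero. Integrating in $x$ against any invariant measure shows that this measure equals $\pi$. This proves (3).

For (2), choose a new $N$ with $\mathbb P(d_{0,N}\ge\varepsilon/2)\le\varepsilon$, and set $\delta=\varepsilon/(2N)$. For $n\ge N$, nonexpansiveness gives $\|y_n-S_{n-N,n}y_{n-N}\|\le N\delta$. By (4.2),
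$$\|y_n-Z_n\|\le\varepsilon/2+d_{n-N,n}.$$
The assertion follows because $d_{n-N,n}$ has the same law as $d_{0,N}$. □

**Proof of Theorem 2.2.** We use the notation of Section 3.1 with $Y=X$, $V=B_r$, and $D$ the closed convex hull of $AK$. Then $D+V\subset K$. Let $d=\operatorname{diam}D$, and let $\{p_i\}$ be dense in $D$.

For $\varepsilon\in\{1,1/2,1/3,\dots\}$, let $H_{\varepsilon,i}$ be the set of all $w\in B_r$ such that $\operatorname{diam}F(w,\delta)\ge\varepsilon$ for every $\delta>0$, and $F(w,0)$ contains a point within distance $\varepsilon/8$ of $p_i$.

Let $v\in H_{\varepsilon,i}$, $t\in(0,1]$ and $\delta=t\varepsilon/16$. There is $y\in F(v,\delta)$ with $\|y-p_i\|>3\varepsilon/8$. By Lemma 3.1, the ball $v+t(y-p_i)+B_\delta$ is disjoint from $H_{\varepsilon,i}$. This ball is contained in $v+B_{t(d+\varepsilon/16)}$. Hence $H_{\varepsilon,i}$ is porous, and the union $H$ of all these sets is $\sigma$-porous.

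Let $v\in B_r\setminus H$. By the FPP, there is $z\in F(v,0)$. The definition of $H$ now shows that $\operatorname{diam}F(v,\delta)\to0$ as $\delta\to0$. The point $x_v=z+v$ is fixed by $A+v$.

If $x\in K$ and $\|x-Ax-v\|\le\delta$, then $y=Ax$ satisfies
$$\|y-A(y+v)\|\le\|x-y-v\|\le\delta.$$
Consequently,
$$\|x-x_v\|\le\delta+\|y-z\|\le\delta+\operatorname{diam}F(v,\delta).$$
This proves (1) and the uniqueness of $x_v$.

Let $J=(1-\lambda)I+\lambda(A+v)$, and let $K_0\subset K$ be bounded. The convex hull $K_1$ of $K_0\cup(D+v)$ is bounded and invariant under $A+v$. By the theorem of Edelstein and O'Brien [26], such an average of the identity and a nonexpansive self-mapping of a bounded convex set is uniformly asymptotically regular. That is,
$$\lambda\sup_{x\in K_1}\|J^nx-AJ^nx-v\|=\sup_{x\in K_1}\|J^{n+1}x-J^nx\|\to0.$$
Now (2) follows from (1). □

**Proof of Theorem 2.3.** Suppose that (1) fails for some $\varepsilon>0$. Then for each $N$ there are nonexpansive mappings $A^N_1,\dots,A^N_N:K\to C$ with
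$$\Delta(A^N_1,\dots,A^N_N;u)\ge\varepsilon\quad\text{for all } u\in B_r^N. \tag{4.3}$$

Give $X^N$ the norm $(N^{-1}\sum_k\|x_k\|^2)^{1/2}$, and let $Y$ be the ultraproduct of these spaces along a free ultrafilter on $\mathbb N$. It embeds linearly and isometrically in an ultrapower of $L^2([0,1];X)$, so it has the FPP.

Let $D,V\subset Y$ be the ultraproducts of the sets $C^N$ and $B_r^N$. They are bounded and convex. They are also closed, since metric ultraproducts are complete. We have $\rho(D-D)\subset V$ for $\rho=r/(1+\operatorname{diam}C)$. The mappings
$$A^N(x_1,\dots,x_N):=(A^N_1x_N,\ A^N_2x_1,\ \dots,\ A^N_Nx_{N-1})$$
from $K^N$ to $C^N$ induce a nonexpansive mapping $A:D+V\to D$. By Lemma 3.2, there is $v\in V$, represented by vectors $v^N\in B_r^N$, with $\operatorname{diam}F(v,0)<\varepsilon/2$.

Put $R^N_k=(A^N_k+v^N_k)\cdots(A^N_1+v^N_1)$. By (4.3), there are $a_N,b_N\in K$ with $\|R^N_Na_N-R^N_Nb_N\|>\varepsilon/2$. Define $x^N,y^N\in C^N$ by
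$$x^N_k=R^N_ka_N-v^N_k,\qquad y^N_k=R^N_kb_N-v^N_k.$$
Then $\|x^N_k-y^N_k\|>\varepsilon/2$ for every $k$. The vectors $x^N$ and $A^N(x^N+v^N)$ can differ only in the first coordinate, so their distance is at most $N^{-1/2}\operatorname{diam}C$. The same holds for $y^N$. Thus $\{x^N\}$ and $\{y^N\}$ represent two points of $F(v,0)$ at distance at least $\varepsilon/2$. This contradiction proves (1).

For (2), let $\mathscr G_q$ be the set of all $\{v_n\}\in B_r^{\mathbb N}$ for which the diameter in (2.1) is less than $1/q$ for some $n$. These diameters are nonincreasing, so the set in question is $\bigcap_q\mathscr G_q$. By (3.1), each $\mathscr G_q$ is open in the product topology.

Given $\{v_n\}\in B_r^{\mathbb N}$ and $s\in(0,1)$, the mappings $A_n+(1-s)v_n$ take their values in $C'=\overline{C+B_{(1-s)r}}$, and $C'+B_{sr}\subset K$. Apply (1) to these mappings with $C'$, $sr$ and $1/q$, obtaining $u_1,\dots,u_N\in B_{sr}$. Replacing $v_n$ by $(1-s)v_n+u_n$ for $n\le N$ gives an element of $\mathscr G_q$ within uniform distance $2sr$ of $\{v_n\}$. Hence $\mathscr G_q$ is dense in the uniform topology.

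For (3), let $\varepsilon>0$. Decrease $r$ so that $B_r\subset\Xi$, and take $N$ from (1) for $\varepsilon/2$. Since $B_r$ is compact,
$$p:=\inf_{u\in B_r}\mathbb P\big(\|\xi_0-u\|<\varepsilon/(4N)\big)>0.$$
By (1) and (3.1), the product of any $N$ consecutive mappings $A_n+\xi_n$ has range of diameter less than $\varepsilon$ with probability at least $p^N$. Disjoint blocks are independent, so almost surely some block has this property. As $\varepsilon$ is arbitrary, (2.1) follows. □

**Proof of Theorem 2.4.** Assertion (c) implies (b), with $\pi$ the law of $Z_0$. If (b) holds, then $\pi$ is invariant, since $x\mapsto\mathbb Ef(S_1x)$ is continuous for every bounded continuous $f$. Also, every bounded Lipschitz harmonic function satisfies $h(x)=\mathbb Eh(S_{0,n}x)\to\int h\,d\pi$. So (b) implies (a).

Assume (a). Let $\pi$ be an invariant measure, and let $\pi_n$ be as in Lemma 3.4. Fix rational $a,b>0$, and set
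$$\varphi(t)=\min\{1,(t-a)_+/b\},\qquad U(x,\lambda)=\int\varphi(\|x-y\|)\,d\lambda(y),$$
where $x\in K$ and $\lambda$ is a probability measure on $K$. The function $U$ takes values in $[0,1]$ and is Lipschitz with respect to the norm and $\beta$. Since $\varphi$ is nondecreasing,
$$U(Ax,A\lambda)\le U(x,\lambda)\quad\text{for } A\in\mathscr N. \tag{4.4}$$

By (4.4), the limit
$$g_k(x):=\lim_{n\to\infty}U(S_{k,n}x,S_{k,n}\pi)$$
exists. It is Lipschitz in $x$ with a nonrandom constant, and it depends only on $x$ and $S_{k+1},S_{k+2},\dots$. By (3.4), almost surely,
$$g_k(x)=\lim_{n\to\infty}U(S_{k,n}x,\pi_n)\quad\text{for all } x\in K \text{ and all } k. \tag{4.5}$$
In particular, $g_0(x)=g_k(S_{0,k}x)$ for $k\ge0$.

Put $h(x)=\mathbb Eg_0(x)$. By independence,
$$\mathbb E\big(g_0(x)\mid S_1,\dots,S_k\big)=h(S_{0,k}x).$$
Taking expectations shows that the bounded Lipschitz function $h$ is harmonic. By (a), it equals a constant $c$. Letting $k\to\infty$ and using martingale convergence, we obtain $g_0(x)=c$ almost surely for each $x$. By continuity and separability, almost surely $g_0\equiv c$ on $K$.

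It follows from (4.4) and (4.5) that, almost surely,
$$U(z,\pi_0)\ge c\quad\text{for all } z\in K. \tag{4.6}$$
On the other hand, stationarity and dominated convergence give
$$\mathbb E\int U(x,\pi_0)\,d\pi_0(x)=\mathbb E\int U(x,\pi_n)\,d\pi_n(x)=\mathbb E\int U(S_{0,n}x,\pi_n)\,d\pi_0(x)\longrightarrow c.$$
So the left-hand side equals $c$. By (4.6) and continuity, almost surely $U(\cdot,\pi_0)=c$ on the support of $\pi_0$.

Therefore, almost surely, $U(x,\pi_0)\le U(z,\pi_0)$ for all $x\in\operatorname{supp}\pi_0$, all $z\in K$, and all rational $a,b>0$. As $b\to0$, the function $\varphi$ tends to the indicator of $(a,\infty)$. Thus $\pi_0$ satisfies the hypothesis of Lemma 3.5 and is a Dirac measure.

Write $\pi_n=\delta_{Z_n}$. By Lemma 3.4, $\{Z_n\}$ is a stationary orbit. For each choice of $a$ and $b$, we now have $c=U(Z_0,\pi_0)=\varphi(0)=0$. By (4.5), almost surely $\varphi(\|S_{0,n}x-Z_n\|)\to0$ for all $x\in K$. Since $a$ may be arbitrarily small, (c) follows. □

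**Proof of Theorem 2.5.** We verify assertion (a) of Theorem 2.4. Let $\pi$ be an invariant measure with support $M$, and let $\mathscr T\subset\mathscr N$ be the support of the law of $T(\omega_0)$. The continuous mapping $(x,A,u)\mapsto Ax+u$ carries the product of $\pi$ and the laws of $T(\omega_0)$ and $\xi_0$ to $\pi$. Hence
$$Ax+u\in M\quad\text{for all }(x,A,u)\in M\times\mathscr T\times\Xi. \tag{4.7}$$

Let $h$ be bounded, Lipschitz and harmonic. Then
$$\int\mathbb E\big(h(S_1x)-h(x)\big)^2d\pi(x)=\int\big(\mathbb E[h(S_1x)^2]-h(x)^2\big)\,d\pi(x)=0.$$
By continuity,
$$h(Ax+u)=h(x)\quad\text{for all }(x,A,u)\in M\times\mathscr T\times\Xi. \tag{4.8}$$

Choose $r>0$ with $B_r\subset\Xi$, and fix $A\in\mathscr T$. Given $x,y\in M$, we can choose $u\in B_r$ so that $x'=Ax+u$ and $y'=Ay$ satisfy
$$\|x'-y'\|\le(\|x-y\|-r)_+.$$
By (4.7) and (4.8), these points lie in $M$, with $h(x')=h(x)$ and $h(y')=h(y)$. After finitely many repetitions the two points coincide. So $h$ equals a constant $c$ on $M$.

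Now let $x\in K$, $A\in\mathscr T$ and $u\in\Xi$. By (4.7), $\operatorname{dist}(Ax+u,M)\le\operatorname{dist}(x,M)$. If $\|u\|\le r/2$, then $M$ contains the ball $Az+u+B_{r/2}$ for every $z\in M$, and so
$$\operatorname{dist}(Ax+u,M)\le\big(\operatorname{dist}(x,M)-r/2\big)_+.$$
Almost surely, $\|\xi_n\|\le r/2$ for infinitely many $n\ge1$. Therefore $S_{0,n}x\in M$ for all large $n$, and $h(x)=\lim_n\mathbb Eh(S_{0,n}x)=c$. □

**Proof of Theorem 2.6.** (1) Give $\Gamma=[0,4)^{\mathbb N}$ the product of normalized Lebesgue measures, and let $X=L^1(\Gamma)$. Let $q$ be the $4$-periodic function equal to $1$ on $[0,2)$ and to $-1$ on $[2,4)$. Define
$$(Af)(t_1,t_2,\dots):=q\big(t_1+f(t_2,t_3,\dots)\big).$$
The range of $A$ lies in the weakly compact set $\{f:|f|\le1\}$. For real $\alpha,\alpha'$,
$$\frac14\int_0^4|q(s+\alpha)-q(s+\alpha')|\,ds=\operatorname{dist}(\alpha-\alpha',4\mathbb Z)\le|\alpha-\alpha'|.$$
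By Fubini's theorem, $A$ is nonexpansive.

If $|f-g|=2$ almost everywhere, then $Af=-Ag$, so $|Af-Ag|=2$ almost everywhere. Translations preserve this relation as well. Hence the orbits of the constant functions $1$ and $-1$ always remain at distance $2$. By Theorem 2.5, no nondegenerate noise admits an invariant measure.

If $f=Af+v$, put $g=-Af+v$. Then $|f-g|=2$ almost everywhere, so $Ag=-Af$. Thus $g$ is a second fixed point of $A+v$.

(2) Let $X$ be the $\ell_2$-sum of the spaces $\ell_\infty^{2^n}$, $n\ge0$. It is separable and reflexive. Put
$$\zeta(t)=\operatorname{dist}(t,4\mathbb Z),\qquad \Phi(t)=(\zeta(t),\zeta(t+1))\in\ell_\infty^2.$$
The mapping $\Phi$ is nonexpansive. An open interval of length at most $1$ cannot contain both an even and an odd integer, so on it one coordinate of $\Phi$ is affine with slope $\pm1$. Hence $\|\Phi(t)-\Phi(t')\|_\infty=|t-t'|$ whenever $|t-t'|\le1$.

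Define $A_nx$ by applying $\Phi$ to each coordinate of block $n-1$ of $x$, placing the result in block $n$, and setting all other blocks equal to zero. Then $A_n:X\to B_2$ is nonexpansive. If $x-y$ is a unit vector supported in block $n-1$, then $(A_n+u_n)x-(A_n+u_n)y$ is a unit vector supported in block $n$. The origin and a unit vector in block $0$ are the required points. □

**Remark 4.1.** For consistent convex feasibility problems, the accuracy of the limit in Theorem 2.1 is controlled by the size of the noise. Let $K=X$ be a Hilbert space, and let $T$ be a measurable family of metric projections onto closed convex sets $Q_\omega$. Suppose that these sets lie in one ball and that almost all of them contain a point $c$. Let the control be i.i.d., and let the noise be nondegenerate, centered and square integrable. The projection inequality gives
$$\mathbb E\|Z_1-c\|^2\le\mathbb E\|Z_0-c\|^2-\mathbb E\operatorname{dist}(Z_0,Q_{\omega_1})^2+\mathbb E\|\xi_1\|^2.$$
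Since $Z_0$ and $Z_1$ are square integrable and have the same law $\pi$,
$$\int_X\int_\Omega\operatorname{dist}(x,Q_\omega)^2\,d\mu(\omega)\,d\pi(x)\le\mathbb E\|\xi_1\|^2.$$

**Remark 4.2.** Our arguments give no explicit bound for the integer $N$ in Theorem 2.3. We also do not know whether a separable Banach space must be reflexive if the conclusion of Theorem 2.1 holds for each of its equivalent norms.
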